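# Locality speeds up infinite-temperature Krylov complexity in GUE lattice models at large local dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang conjectured that, after scrambling, the operator Krylov complexity $\mathcal K(t)$ of a chaotic local system grows no faster than that of a GUE matrix with the same spectral width $W$. We prove the opposite inequality for a standard class of local chaotic models. These are finite connected lattices with an independent GUE matrix for each interaction term, in the limit of large local dimension $d$. The initial operator is a Pauli-type operator on the support of one term. (1) At every fixed temperature, $\mathcal K(t)\simeq vt$ for $1\ll t\le d^{1/50}$. (2) At infinite temperature $v\ge\gamma W$, where $\gamma\approx0.9309$ is the GUE value. The inequality is strict as soon as two terms have disjoint supports. (3) On lattices of $S$ sites with bounded degree and unit on-site and bond couplings, the infinite-temperature speed is $W(1-O(S^{-2}))$. Since $\mathcal K(t)\le Wt$ in every system, the conjectured bound must be raised by exactly the factor $1/\gamma$.

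## 1 Introduction

Krylov complexity [2] is the mean position of a Heisenberg operator on its Lanczos chain. In a finite chaotic system the Lanczos coefficients $b_n$ are expected to reach a plateau, and $\mathcal K(t)$ is expected to grow linearly once the operator has scrambled [3].

**The random matrix conjecture.** Tang [1] found that for the Gaussian Unitary Ensemble (GUE) the plateau lies at $W/2$, where $W=E_{\max}-E_{\min}$. In his infinite-temperature simulations, local models with the same $W$ had slightly lower plateaus. He conjectured that the speed of linear growth in a chaotic local system never exceeds the speed in random matrix theory (RMT).

**Motivation and models.** The plateau does not determine the speed. On the plateau, a component of frequency $\omega$ should move with velocity $\sqrt{W^2-\omega^2}$. A GUE Hamiltonian spreads an operator over frequencies comparable to $W$, whereas a local Hamiltonian keeps most of it at $|\omega|\ll W$. This suggests that locality increases the speed. However, that velocity is available only if the spectral function of the operator fills the whole interval $[-W,W]$, including the region where it is exponentially small. This has to be proved in an interacting model.

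We use the local random matrix models of [4, 5]. Take finitely many sites, each carrying $\mathbb C^d$ with $d$ even. Let $\mathcal E$ be a finite list of nonempty sets of sites. We assume it is *connected*: any two members are joined by a chain of overlapping members. Set
$$H_d=\sum_{e\in\mathcal E}J_eh_e,\qquad O=\bigotimes_{i\in o}Z_i\quad\text{for a fixed }o\in\mathcal E. \tag{1.1}$$
Here $J_e>0$, and the $h_e$ are independent GUE matrices on the sites of $e$, with $\mathbb E\operatorname{tr}h_e^2=1$. All traces are normalized. The matrix $Z$ is Hermitian and traceless, with $Z^2=1$. The lattice and the couplings stay fixed as $d\to\infty$. With a single term, (1.1) is the model of [1].

**Main results and structure of the paper.** The first result establishes the linear stage.

**Theorem 1.** *Fix a model (1.1) and an inverse temperature $\beta\ge0$. As $d\to\infty$, the spectral width and each Lanczos coefficient converge in probability to constants $W$ and $b_n$, and $\lim_nb_n=W/2$. There is a constant $v_\beta\in(0,W)$ such that*
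$$\mathcal K_d(t_d)/t_d\to v_\beta\quad\text{in probability}$$
*whenever $t_d\to\infty$ and $t_d\le d^{1/50}$. Moreover $v_\beta\to W$ as $\beta\to\infty$.*

This window extends far beyond the scrambling time of [1], which is of order $\log\log d$ here. For a single GUE matrix we find $v_0=\gamma W$, with
$$\gamma=\frac4{\pi^2}\iint_{[-1,1]^2}\sqrt{1-x^2}\sqrt{1-y^2}\sqrt{1-\tfrac14(x-y)^2}\,dx\,dy\approx0.9309 .$$
Our main result is that this value is the minimum over the class.

**Theorem 2.** *For every model (1.1) at $\beta=0$,*
$$\frac{v_0}W\ \ge\ \gamma+\frac1{400}\Big(1-\frac{8b_1^2}{W^2}\Big).$$
*If every two terms overlap, the bracket vanishes and $v_0=\gamma W$. Otherwise the bracket is strictly positive.*

**Theorem 3.** *Take a connected graph with $S$ vertices and maximal degree $\Delta$. Put a term with $J_e=1$ on every vertex and every edge, and let $O=Z_i$. Then*
$$\frac{v_0}W\ge1-\frac{\Delta+1}{8S^2}.$$

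Thus the speed conjecture already fails on two sites, and the best model-independent bound is $v_0\le W$. The companion conjecture of [1], that $b_n$ is at most a universal multiple of $W/2$, is not affected.

Section 2 fixes notation. Section 3 treats the large $d$ limit and proves the inequalities. Section 4 controls finite $d$ and completes the proof of Theorem 1.

**Related works.** The expression of the speed as an averaged group velocity is due to others. It appears in [7, 8], and Mahapatra and Chowdhury [9] prove it for a fixed spectral measure under a Szegő condition. Proposition 6 below is a variant that needs no Szegő condition and applies to the discrete measures of finite systems. The bound $\mathcal K(t)\le Wt$ is also known; see [10].

The large $d$ moments of (1.1) were identified in [4, 5], and norms are treated in [6, 12]. Correlators of related models were computed in [11] when all terms overlap, and studied numerically for chains. Our contributions are the positivity of the spectral function on an arbitrary connected lattice and the comparison with RMT.

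## 2 Review of Krylov complexity and of the large $d$ limit

### 2.1 Krylov complexity

Define a probability measure $\nu_d$ on pairs of energies by
$$\int x^ay^b\,d\nu_d=\operatorname{tr}[OH_d^aOH_d^b].$$
As in [1], we use the inner product $(A|B)=\operatorname{tr}[e^{-\beta H_d/2}A^\dagger e^{-\beta H_d/2}B]$. The spectral measure $\mu_d$ of $O$ for $\mathcal L=[H_d,\cdot]$ is then the law of $\omega=x-y$ under the normalized measure $e^{-\beta(x+y)/2}d\nu_d$.

The Krylov basis corresponds to the orthonormal polynomials of $\mu_d$, and the $b_n$ are their recurrence coefficients. The weight of $O(t)$ beyond site $n$ and the complexity are
$$\mathcal T_d(n,t)=\min_{\deg p\le n}\int|e^{i\omega t}-p(\omega)|^2d\mu_d,\qquad \mathcal K_d(t)=\sum_{n\ge0}\mathcal T_d(n,t). \tag{2.1}$$

Let $\hat n$ be the position on the Krylov chain. Then $d\mathcal K/dt$ is an expectation value of $i[\hat n,\mathcal L]$. Conjugation by $i^{\hat n}$ turns this operator into $\pm\mathcal L$. Hence every finite system obeys
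$$\mathcal K(t)\le(E_{\max}-E_{\min})\,t. \tag{2.2}$$

### 2.2 The limiting Hamiltonian

Consider words in the alphabet $\mathcal E$, where two letters commute if they are disjoint. Let $\mathcal F$ be the Hilbert space with these words as an orthonormal basis, and let $\Omega$ be the empty word. The isometries $\ell_e$ and $r_e$ append $e$ on the left and on the right. Put
$$s_e=\ell_e+\ell_e^*,\qquad H=\sum_eJ_es_e,\qquad\tilde H=\sum_eJ_e(r_e+r_e^*),\qquad W=2\|H\|.$$
The $s_e$ are graph-independent, or $\varepsilon$-free, semicircular variables. We use the following standard facts [14, 15].

- The state $\tau=\langle\Omega,\cdot\,\Omega\rangle$ is a faithful trace on the von Neumann algebra of the $s_e$. The map $A\mapsto A\Omega$ identifies $L^2(\tau)$ with $\mathcal F$, and $r_e+r_e^*$ is right multiplication by $s_e$.
- Projection onto the words in a sub-alphabet is the conditional expectation onto the algebra generated by those letters.
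- The moment $M_a=\tau(H^a)$ is a sum over *diagrams*. A diagram is a pairing of $a$ points by chords labelled in $\mathcal E$, such that crossing chords have disjoint labels. A chord labelled $e$ has weight $J_e^2$.

Let $P_e$ project onto the words whose letters are all disjoint from $e$. Write $\mathcal B_e$ for the corresponding algebra and $\mathsf E_e$ for the conditional expectation. Evaluating on words gives $[r_e^*,\ell_f]=\delta_{ef}P_e$ and $[r_e,\ell_f]=0$. Together with the mirror relations, this gives
$$[r_e^*,H]=[\ell_e^*,\tilde H]=J_eP_e. \tag{2.3}$$

Define
$$M_{ab}=\langle H^a\Omega,P_oH^b\Omega\rangle. \tag{2.4}$$
If we adjoin a new letter $o'$ with the same support as $o$, then
$$\tau(s_{o'}H^as_{o'}H^b)=\langle r_{o'}H^a\Omega,\ell_{o'}H^b\Omega\rangle=M_{ab}.$$
So $M_{ab}$ is the sum over diagrams on $a+b$ points in which every chord joining the first $a$ points to the last $b$ has a label disjoint from $o$. Section 4 shows that these are the limiting moments of $\nu_d$.

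## 3 Large $d$ limit of K-complexity in local models

### 3.1 The spectral function

Write $z=x+i\eta$ with $\eta>0$, and set
$$R=(z-H)^{-1},\qquad G_e(z)=\mathsf E_eR,\qquad\rho_e(z)=-\pi^{-1}\operatorname{Im}G_e(z).$$

We first bound $\rho_e$ by the Kato–Putnam positive commutator argument; compare the use of dual systems in [13]. Integrating (2.3) along the time evolution gives
$$\int_{\mathbb R}\|P_ee^{-iHt}\psi\|^2dt\le\frac2{J_e}\|\psi\|^2 .$$
Apply the adjoint of the map $\psi\mapsto P_ee^{-iHt}\psi$ to $1_{t>0}\,e^{-\eta t-ixt}\xi$, with $\xi\in P_e\mathcal F$. This gives $\eta\|R^*\xi\|^2\le\|\xi\|^2/J_e$, that is, $0\le\rho_e(z)\le1/(\pi J_e)$.

Consequently the measure $\mathsf E_e1_{dx}(H)$ has a bounded density $\rho_e(x)\in\mathcal B_e$. Its Cauchy transform $G_e$ lies in the Hardy space $H^2$ with values in $L^2(\tau)$. For almost every $x$, therefore, $G_e(x+i\eta)$ converges in $L^2(\tau)$ as $\eta\downarrow0$, and $\rho_e(x+i\eta)\to\rho_e(x)$.

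The density of states is $\rho(x)=\tau(\rho_e(x))$. The numbers (2.4) are the moments of the probability measure
$$d\nu=\tau\big(\rho_o(x)\rho_o(y)\big)\,dx\,dy. \tag{3.1}$$
The next lemma shows that $O$ connects almost every pair of occupied energies.

**Lemma 4.** *For almost every $x$ with $\rho(x)>0$, every $\rho_e(x)$ has trivial kernel.*

*Proof.* Let $q_e$ be the projection onto the kernel of $\rho_e(x)$. Fix $e$ and write $J=J_e$.

*Step 1: a Dyson equation.* Let $\tilde R=(z-\tilde H)^{-1}$. By (2.3),
$$\ell_e^*R\Omega=\ell_e^*\tilde R\Omega=J\tilde RP_e\tilde R\Omega=JG_eR\Omega .$$
Let $Y$ be the conditional expectation of $R$ onto the letters other than $e$. Projecting $(z-H)R\Omega=\Omega$ onto the words without $e$ gives
$$DY=1,\qquad D=z-\sum_{f\ne e}J_fs_f-J^2G_e(z).$$
Put $A=\rho_e(z)$. Then $\operatorname{Im}D=\eta+\pi J^2A$, so $D$ is invertible and
$$-\operatorname{Im}Y=Y^*(\operatorname{Im}D)Y=Y(\operatorname{Im}D)Y^*.$$
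Since $\mathsf E_eY=G_e$, we obtain
$$J^2\,\mathsf E_e(Y^*AY)\le A,\qquad J^2\,\mathsf E_e(YAY^*)\le A. \tag{3.2}$$

*Step 2: $q_e$ commutes with $D$ on the real axis.* For $\epsilon>0$ set $a(\lambda)=\epsilon/(\epsilon+\lambda)$ and $\phi(\lambda)=\epsilon/[4(\epsilon+\lambda)^2]$. For $\lambda,\lambda'\ge0$,
$$(a(\lambda)-a(\lambda'))^2\le\lambda\phi(\lambda')+\lambda'\phi(\lambda).$$
Indeed, for $\lambda\ge\lambda'$ this follows from $(\lambda-\lambda')^2\le\lambda^2$ and $4\epsilon\lambda\le(\epsilon+\lambda)^2$. Integrate this inequality against the positive measure $\tau\big(Y^*1_{d\lambda}(A)\,Y\,1_{d\lambda'}(A)\big)$ and use (3.2). With $a=a(A)$, the result is
$$\|[a,Y]\|_2^2\le\frac{\tau(a(1-a))}{2J^2}.$$
Now $[a,D]=-D[a,Y]D$. Hölder's inequality for traces, which is valid for all positive exponents [18], gives
$$\|[a,D]\|_{2/3}\le J^{-1}\|D\|_2^2\,\tau(a(1-a))^{1/2}.$$
Let $\eta\downarrow0$. Both $a$ and $D$ converge in $L^2(\tau)$, so the inequality persists. Then let $\epsilon\downarrow0$. We have $a\to q_e$ in $L^2(\tau)$, and the right side tends to zero. Hence $[q_e,D(x)]=0$.

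*Step 3: propagation through the lattice.* Up to an element of $L^2(\mathcal B_e)$, the operator $D(x)$ equals $-\sum J_fs_f$, summed over the letters $f\ne e$ that overlap $e$. For such $f$, the vector
$$[q_e,s_f]\Omega=(r_f-\ell_f)q_e\Omega$$
consists of words with one letter $f$ and all other letters disjoint from $e$. These vectors are orthogonal to each other and to $P_e\mathcal F$, so each of them vanishes. Applying $r_f^*$ gives $q_e\Omega=P_fq_e\Omega$, so $q_e\in\mathcal B_f$.

Since $P_e$ and $P_f$ commute, $\mathsf E_e\rho_f(x)=\mathsf E_f\rho_e(x)$ for almost every $x$. Therefore $\tau(q_e\rho_f)=\tau(q_e\rho_e)=0$, which means $q_e\le q_f$. By symmetry and connectedness, all the $q_e$ coincide.

Their common value lies in $\bigcap_e\mathcal B_e=\mathbb C$, so it is $0$ or $1$. It is $1$ only if $\rho(x)=0$. ∎

Define $\mu$ from $\nu$ in the same way that $\mu_d$ was defined from $\nu_d$.

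**Proposition 5.** *For every $\beta\ge0$, the measure $\mu$ has a continuous density $w$ that is positive almost everywhere on $[-W,W]$.*

*Proof.* We first show that the spectrum of $H$ has no gap. Let $\mathbb G$ be the right-angled Artin group with generators $u_e$, which commute when their labels are disjoint. Choose a continuous $\varphi$ such that $\varphi(u_e+u_e^{-1})$ is a standard semicircular variable. These elements of $C_r^*(\mathbb G)$ are graph-independent [15], so they have the same joint moments as the $s_e$.

The group $\mathbb G$ acts freely and properly on a CAT(0) cube complex. It is therefore torsion-free and has the Haagerup property [17]. By the Higson–Kasparov theorem [16], the reduced $C^*$-algebra of such a group contains no projections except $0$ and $1$. A spectral gap would produce another projection.

Odd moments of $H$ vanish, so its spectrum is $I=[-W/2,W/2]$. By faithfulness, the set $\mathcal A=\{\rho>0\}$ has positive measure in every subinterval of $I$.

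By (3.1), $w$ is proportional to the autocorrelation of the square-integrable, $L^2(\tau)$-valued function $e^{-\beta x/2}\rho_o(x)$. Hence $w$ is continuous. The product of two injective positive operators has positive trace. By Lemma 4, then, $w(\omega)=0$ forces $|\mathcal A\cap(\mathcal A-\omega)|=0$.

Let $\mathcal N$ be the zero set of $w$ in $(-W,W)$. By Fubini's theorem, $|\mathcal A\cap(x+\mathcal N)|=0$ for almost every $x\in\mathcal A$. This function of $x$ is continuous, so it vanishes on all of $I$. Integrating over $I$ gives
$$\int_{\mathcal N}|\mathcal A\cap(I+\omega)|\,d\omega=0.$$
The integrand is positive for $|\omega|<W$. Hence $|\mathcal N|=0$. ∎

### 3.2 Linear growth

Put $c(\omega)=\sqrt{W^2-\omega^2}$ and define
$$v_\beta=\int c\,d\mu\in(0,W). \tag{3.3}$$
The following statement is deterministic.

**Proposition 6.** *Let $\mu$ be a probability measure on $[-W,W]$ with a continuous density $w>0$ almost everywhere. Let $\mu_d$ be probability measures supported in $[-W-o(1),W+o(1)]$ such that*
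$$\Big|\int h\,d(\mu_d-\mu)\Big|\le\epsilon_d\|h\|_{C^5}\qquad\text{for all }h\in C^5(\mathbb R). \tag{3.4}$$
*If $t=t_d\to\infty$ and $\epsilon_dt^{24}\to0$, then $\mathcal K_d(t)/t\to\int c\,d\mu$.*

*Proof.* Fix $u>0$ and let $n=\lfloor ut\rfloor$. We show that $\mathcal T_d(n,t)\to\mu(c>u)$.

*Upper bound.* Fix $W'>W$. Take a smooth $\chi$ such that $W'^2-\omega^2<u^2$ on its support. Consider the Fourier coefficients of $\chi(W'\cos\theta)e^{itW'\cos\theta}$ with index $|k|>ut$. The phase has derivative at least a constant times $|k|$, so these coefficients are $O(|k|^{-3})$, uniformly in $t$.

Thus $\chi e^{i\omega t}$ is within $O(n^{-2})$ of a polynomial of degree $n$ on $[-W',W']$, and
$$\limsup_d\mathcal T_d(n,t)\le\int|1-\chi|^2d\mu.$$
The right side can be made arbitrarily close to $\mu(c>u)$. The choice $\chi=1$ also gives
$$\mathcal T_d(m,t)=O(m^{-4})\qquad\text{for }m\ge2W't. \tag{3.5}$$

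*Lower bound.* Assume $u<W$, and let $U=\{w>0\}\cap(-W,W)$. This set is open and has full measure. Take a compact set $K\subset U\cap\{c>u\}$ and a smooth $\phi$ supported in its interior. We claim that
$$\int p\,\phi\,e^{i\omega t}d\mu_d\to0 \tag{3.6}$$
uniformly over polynomials $p$ with $\deg p\le n$ and $\|p\|_{L^2(\mu_d)}\le1$. This implies $\limsup_d(1-\mathcal T_d(n,t))\le\int|1-\phi|^2d\mu$, which can be made arbitrarily close to $\mu(c\le u)$. We prove (3.6) in three steps, using standard potential theory [20].

(i) Let $F\subset U$ be a finite union of disjoint closed intervals that contains a fixed neighbourhood of $K$. Let $g_F$ and $g$ be the Green functions of the complements of $F$ and $[-W,W]$, with pole at infinity. The difference $h=g_F-g$ is nonnegative, bounded, harmonic off $[-W,W]$, and zero on $F$.

Since $\operatorname{cap}F\ge|F|/4$, we have $h(\infty)\le\log(2W/|F|)$. By Harnack's inequality, $h(i)\to0$ as $|F|\to2W$. The Poisson formula in the upper half-plane gives $h(\omega+iy)\le Cy\,h(i)$ for $\omega\in K$, with $C$ independent of $F$. Also $g(\omega+iy)=y/c(\omega)+O(y^2)$ on $K$. We can therefore fix $F$ and $\alpha,y_0>0$ such that
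$$g_F(\omega+iy)\le(1-\alpha)y/u\qquad(\omega\in K,\ 0\le y\le y_0). \tag{3.7}$$

(ii) Define $\zeta=(\omega-a)^6(b-\omega)^6$ on each component $[a,b]$ of $F$, and $\zeta=0$ elsewhere. By Markov's inequality for polynomials, $|p|$ exceeds half of its maximum over $F$ on a subinterval of length at least $C^{-1}n^{-2}$. Hence
$$\sup_F|p|^2\le Cn^{14}\int\zeta|p|^2d\omega.$$
The same inequality gives $\|\zeta|p|^2\|_{C^5}\le Cn^{10}\sup_F|p|^2$. Since $w$ is bounded below on $F$ and $\epsilon_dn^{24}\to0$, (3.4) yields $\int\zeta|p|^2d\mu_d\ge\frac12\int\zeta|p|^2d\mu$ for large $d$. Therefore
$$\int_K|p|^2d\omega\le C,\qquad\sup_F|p|\le Ct^7. \tag{3.8}$$

(iii) By (3.4) and (3.8), replacing $\mu_d$ by $\mu$ in (3.6) costs $O(\epsilon_dt^{17})$. By the first bound in (3.8), we may then replace $\phi w$ by a smooth $\chi$ supported in $K$, at an arbitrarily small cost.

The Bernstein–Walsh inequality $|p|\le e^{ng_F}\sup_F|p|$ and (3.7) give
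$$|p(z)e^{izt}|\le Ct^7e^{-\alpha ty}\qquad(z=\omega+iy,\ \omega\in K,\ 0\le y\le y_0).$$
Extend $\chi$ as $\sum_{j\le7}\chi^{(j)}(\omega)(iy)^j/j!$, multiplied by a cutoff in $y$ supported below $y_0$. The $\bar\partial$-derivative of this extension is $O(y^7)$. Stokes' formula gives
$$\Big|\int p\,\chi\,e^{i\omega t}d\omega\Big|\le Ct^7\int_0^\infty y^7e^{-\alpha ty}dy=O(t^{-1}).$$
This proves (3.6).

Finally, $\mathcal K_d(t)/t=\int_0^\infty\mathcal T_d(\lfloor ut\rfloor,t)\,du$. By (3.5) and dominated convergence, this tends to $\int_0^\infty\mu(c>u)\,du=\int c\,d\mu$. ∎

### 3.3 Infinite temperature: comparison with RMT

We now prove Theorem 2. Rescale so that $\|H\|=1$ and $W=2$. Let $\sigma$ be the semicircle law on $[-1,1]$, and put
$$\Phi(s)=1-\sqrt{1-s^2},\qquad\mathcal I(\nu)=\int\Phi\Big(\frac{x-y}2\Big)d\nu .$$
Then $1-v_0/W=\mathcal I(\nu)$ and $1-\gamma=\mathcal I(\sigma\otimes\sigma)$. We compare both quantities with $\mathcal I(\rho\otimes\rho)$.

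With $p_k=\binom{2k}k4^{-k}$, we have the absolutely convergent expansion
$$\Phi\Big(\frac{x-y}2\Big)=\sum_{a,b}(-1)^a\alpha_{ab}x^ay^b,\qquad\alpha_{ab}=\frac{p_k}{2k-1}\binom{2k}a4^{-k}\quad(a+b=2k\ge2).$$
All other $\alpha_{ab}$ vanish.

**Step 1: connected diagrams.** Call a diagram connected if its chords are connected through crossings. Let $\kappa_n\ge0$ be the total weight of connected diagrams on $n$ points. These are the free cumulants of $H$ [21]. They vanish for odd $n$, and $\kappa_2=\sum_eJ_e^2$. Define
$$\varepsilon=\tfrac14-\kappa_2,\qquad\delta=\sum_{e\cap o=\emptyset}J_e^2=M_{11}.$$
Since $b_1^2=\int(x-y)^2d\nu=2(\kappa_2-\delta)$,
$$\varepsilon+\delta=\tfrac14\big(1-8b_1^2/W^2\big). \tag{3.9}$$

For $0\le x<1$ put $M(x)=\sum_aM_ax^a$ and $u=xM(x)$. Also put $B(u)=\sum_{n\ge2}\kappa_nu^{n-2}$. Splitting off the connected component of the first point gives
$$M=1+u^2B(u),\qquad\text{equivalently}\qquad\frac1x=\frac1u+uB(u). \tag{3.10}$$
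In particular $\kappa_2u\le1/x$. So $u$ increases to a finite limit $u_*$ as $x\uparrow1$, and (3.10) also holds at $x=1$. There it gives $B(u_*)=(u_*-1)/u_*^2\le\frac14$. Hence
$$\sum_{n\ge4}\kappa_nu_*^{n-2}\le\varepsilon. \tag{3.11}$$

If two terms are disjoint, then $\kappa_4>0$, so $\varepsilon>0$. If all terms overlap, then $\delta=0$ and $\kappa_n=0$ for $n\ge4$. In that case $\rho=\sigma$, $\varepsilon=0$ and $\nu=\sigma\otimes\sigma$. This proves the last two assertions of Theorem 2.

**Step 2: the gain from the density of states.** Since $u/u_*\le x$, (3.11) gives $B(u)\le\frac14-\varepsilon(1-x^2)$. The moment series $M_\sigma$ of $\sigma$ is the smaller root of $M_\sigma=1+x^2M_\sigma^2/4$. By (3.10), $M\le1+x^2M^2/4$, so $M\le M_\sigma$ by continuity from $x=0$. Subtracting the two equations gives
$$M_\sigma(x)-M(x)\ge\big(\tfrac14-B(u)\big)x^2M^2\ge\varepsilon(x^2-x^4)\qquad(0\le x\le1). \tag{3.12}$$

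Let $\psi(y)=\int\Phi(\frac{y-y'}2)\,d(\sigma+\rho)(y')$. By symmetry of the kernel,
$$\mathcal I(\sigma\otimes\sigma)-\mathcal I(\rho\otimes\rho)=\int\psi\,d(\sigma-\rho).$$
Comparing Taylor coefficients shows that
$$\Phi(s)=\frac2\pi\int_1^\infty\frac{s^2}{\lambda^2-s^2}\,\frac{\sqrt{\lambda^2-1}}\lambda\,d\lambda .$$
Take $s=(y-y')/2$ and use partial fractions. Since $\sigma+\rho$ is even, the factor $s^2/(\lambda^2-s^2)$ may be replaced by $2\lambda x/(1-x^2y^2)-1$, where $x=1/(2\lambda+y')\in(0,1]$. So there is a positive measure $\theta$ on $(0,1]$ with
$$\psi(y)=\psi(0)+\int\frac{x^2y^2}{1-x^2y^2}\,d\theta(x).$$
Let $\psi_a$ denote the Taylor coefficients of $\psi$. By (3.12),
$$\int\psi\,d(\sigma-\rho)=\int(M_\sigma-M)\,d\theta\ge\varepsilon(\psi_2-\psi_4).$$

For even $a$ we have $\psi_a=\sum_b\alpha_{ab}m_b$, where $m_b$ are the moments of $\sigma+\rho$. They satisfy $m_0=2$, $m_2\ge\frac14$, and $0\le m_b\le\frac12$ for $b\ge2$. Moreover
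$$\alpha_{20}=\tfrac18,\qquad\alpha_{22}=\tfrac3{64},\qquad\alpha_{40}=\tfrac1{128},\qquad\sum_b\alpha_{4b}=\frac{\Phi^{(4)}(1/2)}{384}=\frac2{27\sqrt3}.$$
Thus $\psi_2\ge\frac14+\frac3{256}$ and $\psi_4\le\frac3{256}+\frac1{27\sqrt3}$. We conclude that
$$\mathcal I(\sigma\otimes\sigma)-\mathcal I(\rho\otimes\rho)\ge\Big(\frac14-\frac1{27\sqrt3}\Big)\varepsilon. \tag{3.13}$$

**Step 3: correlations between the two energies cannot cancel the gain.** The difference $M_{ab}-M_aM_b$ is the weight of those diagrams counted by $M_{ab}$ that have a chord joining the two groups of points. It is therefore nonnegative. Put
$$N_k=\sum_{a+b=2k}(M_{ab}-M_aM_b),$$
so that $N_1=\delta$.

For $a+b=2k$ we have $\alpha_{ab}\le\alpha_{kk}$. The sequence
$$2k(2k+1)\alpha_{kk}=\frac{2k}{2k-1}\cdot(2k+1)p_k^2$$
is a product of two decreasing sequences, and equals $\frac{15}{16}$ at $k=2$. Since $\alpha_{11}=\frac14$,
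$$\mathcal I(\nu)-\mathcal I(\rho\otimes\rho)\le-\frac\delta4+\frac{15}{16}\Big(\Sigma-\frac\delta6\Big),\qquad\Sigma=\sum_{k\ge1}\frac{N_k}{2k(2k+1)}. \tag{3.14}$$

To bound $\Sigma$, note that the components of a diagram form a noncrossing partition. The components that meet both groups are nested. Their points cut the two groups into gaps, with two more gaps than points, and each gap holds an arbitrary diagram. A component on $n\ge4$ points can be split between the groups in at most $n-1$ ways. A single chord joining the groups has total weight $\delta$. Hence
$$\sum_kN_kx^{2k}\le M^2\sum_{j\ge1}\Gamma(u)^j,\qquad\Gamma(u)=\delta u^2+\sum_{n\ge4}(n-1)\kappa_nu^n .$$
Differentiating (3.10) and using $\delta\le\kappa_2$ gives, for $x<1$,
$$0<M^2\frac{dx}{du}=1-\sum_{n\ge2}(n-1)\kappa_nu^n\le1-\Gamma(u).$$
So the geometric series converges, and its denominator is absorbed by the change of variables:
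$$\Sigma=\int_0^1\sum_kN_kx^{2k}\Big(\frac1x-1\Big)dx\le\int_0^{u_*}\Gamma(u)\Big(\frac1x-1\Big)du .$$

Write $u=u_*s$. From (3.10) and $B(u)\le B(u_*)$,
$$\frac1x-1\le\frac{(1-s)\big(1-(u_*-1)s\big)}u .$$
Therefore
$$(n-1)\int_0^{u_*}u^n\Big(\frac1x-1\Big)du\le u_*^{n-2}\,\frac{(n-1)\,u_*^2(2n+2-nu_*)}{n(n+1)(n+2)}\le A_nu_*^{n-2},$$
where maximizing the cubic in $u_*$ gives
$$A_n=\frac{32(n-1)(n+1)^2}{27n^3(n+2)}.$$
We have $A_2=\frac13$ and $A_4=\frac{25}{108}$. For $n\ge6$, $A_n\le\frac{32}{27n}<A_4$. By (3.11), $\Sigma\le\frac\delta3+\frac{25}{108}\varepsilon$. Inserting this in (3.14),
$$\mathcal I(\nu)-\mathcal I(\rho\otimes\rho)\le-\frac3{32}\delta+\frac{125}{576}\varepsilon. \tag{3.15}$$

Subtracting (3.15) from (3.13) gives
$$\frac{v_0}W-\gamma\ge\frac3{32}\delta+\Big(\frac14-\frac1{27\sqrt3}-\frac{125}{576}\Big)\varepsilon\ge\frac{\delta+\varepsilon}{100},$$
because the bracket equals $0.0116\ldots$. Together with (3.9), this proves Theorem 2. ∎

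### 3.4 Large lattices and low temperature

*Proof of Theorem 3.* Since $\sqrt{1-s^2}\ge1-s^2$, (3.3) gives $v_0/W\ge1-b_1^2/W^2$. Here
$$b_1^2=2\sum_{e\cap o\ne\emptyset}J_e^2\le2(\Delta+1).$$
Compress $H$ to the words in the on-site letters. The result is a sum of $S$ commuting independent semicircular variables, which has norm $2S$. Hence $W\ge4S$, and the bound follows. ∎

Now take any model (1.1). By Lemma 4 and the absence of gaps, $\nu$ gives positive mass to every neighbourhood of the corner $(-W/2,-W/2)$. As $\beta\to\infty$, the normalized measure $e^{-\beta(x+y)/2}d\nu$ concentrates at this corner. Thus $\mu$ tends to the point mass at $\omega=0$, and $v_\beta\to W$.

In particular, the low-temperature speed of a single GUE matrix is larger than its infinite-temperature speed, by a factor that tends to $1/\gamma$. The two speeds were identified in [1] because their plateaus agree.

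## 4 Finite $d$ corrections

We verify (3.4) by the polynomial method used in [6].

**Lemma 7.** *There are a constant $L$ and random variables $\epsilon_d\ge0$, with $\mathbb E\epsilon_d=O(d^{-1/2})$, such that with probability tending to one, $\|H_d\|\le L$ and*
$$\Big|\int g\,d(\nu_d-\nu)\Big|\le\epsilon_d\|g\|_{C^5([-L,L]^2)}\quad\text{for all }g\in C^5.$$

*Proof.* Apply Wick's theorem to a trace $\operatorname{tr}[OH_d^aOH_d^b]$, or to a product of two such traces. Each labelled pairing contributes its weight times a product over sites.

At site $i$, the chords whose labels contain $i$ form a ribbon graph with one vertex per trace. This graph contributes $d^{\,\text{faces}-\text{edges}-\text{vertices}}$, multiplied by the normalized trace of the $Z$'s on each face. Each such trace is $0$ or $1$. The exponent is at most zero, with equality exactly when the graph is planar and no chord joins different traces.

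The expectation is thus a polynomial in $1/d$. For one trace, its constant term counts the pairings in which overlapping chords do not cross and no chord overlapping $o$ separates the two $O$'s. This is $M_{ab}$. For two traces, the constant term factorizes.

Let $T_j$ be the Chebyshev polynomials. Put $n=j+k+1$ and
$$X_{jk}=\int T_j(x/L)\,T_k(y/L)\,d(\nu_d-\nu).$$
We have shown that $\mathbb EX_{jk}^2=\Psi(1/d)$ for even $d$, where $\Psi$ is a polynomial of degree at most $m=Cn$ and $\Psi(0)=0$. We take $C\ge1$ to be an integer.

The Gaussian tail bound for the GUE norm gives $(\mathbb E\|H_d\|^{2n})^{1/2n}\le L/2$ for all $n\le d$, once $L>W$ is a sufficiently large constant. Since $|T_j(y)|\le\max(1,2|y|)^j$, it follows that $\Psi(1/d)\le6$ for even $d\ge n$.

Let $d_0=4m^2$, and take supremum norms on $[0,1/d_0]$. Every point of this interval lies within $d_0^{-2}$ of some $1/d$ with even $d\ge d_0$. Markov's inequality $\|\Psi'\|\le2m^2d_0\|\Psi\|$ then gives $\|\Psi\|\le6+\frac12\|\Psi\|$. Hence $\|\Psi'\|\le Cn^4$, and
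$$\Psi(1/d)\le Cn^4/d\qquad(d\ge d_0).$$

Let $\mathcal G$ be the event $\|H_d\|\le L$, whose probability tends to one. On $\mathcal G$ we have $|X_{jk}|\le2$, which covers $d<d_0$. So $\mathbb E\,1_{\mathcal G}|X_{jk}|\le Cn^2d^{-1/2}$ for all $j,k$ and all even $d$.

The Chebyshev coefficients of $g$ are $O(n^{-5})\|g\|_{C^5}$. We may therefore take $\epsilon_d=C\,1_{\mathcal G}\sum_{j,k}n^{-5}|X_{jk}|$. ∎

*Proof of Theorem 1.* Chen, Garza-Vargas and van Handel [6, Section 9] prove strong convergence of tensor GUE models: the norm of every polynomial in the $h_e$ converges in probability to the norm of the same polynomial in the $s_e$. Applied to $L\pm H_d$, this gives $E_{\max}\to W/2$ and $E_{\min}\to-W/2$. So $\mu_d$ satisfies the support condition of Proposition 6.

Apply Lemma 7 to $g=e^{-\beta(x+y)/2}h(x-y)$ and to $g=e^{-\beta(x+y)/2}$. This gives (3.4), after multiplying $\epsilon_d$ by a constant. If $t_d\le d^{1/50}$, then $\epsilon_dt_d^{24}\to0$ in probability. Propositions 5 and 6, applied along almost surely convergent subsequences, give $\mathcal K_d(t_d)/t_d\to v_\beta$ in probability.

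The moments of $\mu_d$ converge to those of $\mu$, and $\mu$ has infinite support. Hence each Lanczos coefficient converges. Rakhmanov's theorem [19] states that a measure on $[-W,W]$ with almost everywhere positive density has $b_n\to W/2$. The limit $\beta\to\infty$ was treated in Section 3.4. ∎

## 5 Conclusions

At large local dimension, all the models (1.1) reach the same Lanczos plateau $W/2$, but their complexities grow at different speeds. At infinite temperature,
$$\gamma\,W\le v_0<W,$$
and neither constant can be improved. The lower end is attained exactly when no two terms are disjoint. The upper end is approached by large lattices in any spatial dimension. Within this class, RMT gives a lower bound on the infinite-temperature speed.

We have taken $d\to\infty$ on a fixed lattice, and the exponent $1/50$ is not optimized. We do not prove level statistics for these models, and we do not treat the thermodynamic limit at fixed $d$. For qubit chains, the same approach would require a quantitative version of Proposition 5.
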